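# On the Worst-Case Convergence Rate of the Rotational Invariant $L_1$-Norm PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rotational invariant $L_1$-norm PCA fits a $K$-dimensional subspace to $N$ points in $\mathbb R^d$ by minimizing the sum of their distances. Neumayer, Nimmer, Setzer and Steidl proved that the iteration of Ding et al. converges if it avoids the nonsmooth anchor points and has a non-anchor accumulation point. Their theorem gives no rate, and we show that any general rate must be extremely poor. For $K=8n+2$ and every $d\ge K+2$, we construct $d+4K$ integer points whose objective has a unique, non-anchor global minimizer. From almost every nearby start, the distance of the $r$-th iterate to this minimizer has the exact order $r^{-1/(2^{n+1}-2)}$. Conversely, for data spanning $\mathbb R^d$, every sequence of iterates which avoids the anchor points converges at some rate $r^{-\gamma}$. For fixed codimension $d-K\ge2$, the best exponent valid for all such data and sequences is $\gamma=2^{-\Theta(N)}$. The construction also shows that testing local minimality in codimension two is hard for the universal theory of the reals, even at anchor points containing a single data point.

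## 1 Introduction

Principal component analysis (PCA) approximates data by the subspace with the smallest sum of squared distances, so that a single distant point can determine the result. A common remedy is to drop the squares. Given centered points $y_1,\dots,y_N\in\mathbb R^d$ and $1\le K<d$, one minimizes
$$E(A)=\sum_{i=1}^N\|P_A^\perp y_i\|,\qquad P_A^\perp=I_d-AA^{\mathrm T},\tag{1}$$
over the Stiefel manifold $S_{d,K}=\{A\in\mathbb R^{d,K}:A^{\mathrm T}A=I_K\}$. This is the rotational invariant $L_1$-norm PCA of Ding et al. [6]. The function $E$ is analytic outside the *anchor set* $\mathcal A$, which consists of those $A$ whose range contains a data point. For $A\notin\mathcal A$ let
$$C_A=\sum_{i=1}^N\frac{y_iy_i^{\mathrm T}}{\|P_A^\perp y_i\|},\qquad S_A=A^{\mathrm T}C_AA .$$
We study the iteration
$$A^{(r+1)}=T(A^{(r)}),\qquad T(A)=\mathrm{Polar}\big(C_AAS_A^{-1}\big),\tag{2}$$
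where $\mathrm{Polar}(M)=M(M^{\mathrm T}M)^{-1/2}$. The scheme in [6] omits $S_A^{-1}$ and generates the same subspaces.

Neumayer, Nimmer, Setzer and Steidl [16, Theorem 5.6] showed that (2) converges to a critical point if no iterate lies in $\mathcal A$ and some accumulation point lies outside $\mathcal A$. They also investigated optimality conditions at anchor points. The case $K=1$ is treated in [17]. The proof in [16] uses the Kurdyka–Łojasiewicz (KL) property with an unspecified exponent and yields no rate.

Related results might suggest a linear rate. Weiszfeld's algorithm converges linearly to a non-anchor geometric median of non-collinear points [9]. Linear rates were derived from the KL property for two PCA models which maximize an entrywise $\ell_1$-norm [19, 20]. For (1), other algorithms converge linearly under a second order condition [13], or if sufficiently well spread inliers lie exactly on a subspace [12, 14]. Global minimization of (1) is NP-hard [4], but this does not restrict the speed of local convergence. We know of no earlier lower bound on the rate of (2).

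This paper gives three results, all for data spanning $\mathbb R^d$.

- **Lower bound** (Theorem 4.4). For $K=8n+2$ and $d\ge K+2$, there are $d+4K$ points for which almost every start near the unique global minimizer needs of the order of $\varepsilon^{-(2^{n+1}-2)}$ iterations to come within distance $\varepsilon$ of it, as $\varepsilon\to0$. All hypotheses of [16, Theorem 5.6] hold in this example.
- **Upper bound** (Theorem 4.2). Every sequence (2) which avoids $\mathcal A$ converges at the rate $r^{-\gamma}$, where $\log(1/\gamma)=O(N+d\min\{K,d-K\})$. No condition on the accumulation points is needed. For fixed codimension $d-K\geq2$, the two bounds on $\log(1/\gamma)$ agree up to a constant factor.
- **Optimality tests** (Theorem 5.1). For $d-K=2$, recognizing local minimizers is $\forall\mathbb R$-hard, and hence coNP-hard. This holds at non-anchor critical points and at anchor points containing one data point.

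The examples are specially designed and $K$ grows with $N$. We make no claim about lower bounds for typical data or for fixed $K$.

Our starting point is the chain of equations $x_{j+1}=x_j^2$, the standard source of large Łojasiewicz exponents, see Kollár [10]. Matching finitely many derivatives of $E$ to this chain would require a number of conditions exponential in its length. We therefore build the chain into $E$ exactly, using the equality case of the triangle inequality. Encoding equations by geometric constraints is familiar from linkages [8], and was used for hardness results in [18]. The upper bound adapts the curve selection method of [11, 5] to a metric which degenerates on $\mathcal A$.

Section 2 collects basic facts on (2) and on semi-algebraic sets. The data are constructed in Section 3, and Section 4 contains both bounds on the rate. In Section 5 we turn to optimality tests.

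## 2 Preliminaries on the Iteration and Semi-Algebraic Sets

Throughout, the $y_i$ are nonzero and span $\mathbb R^d$. Replacing each $y_i$ by the pair $\pm y_i$ centers the data and does not change $T$, so we ignore centering. Matrices carry the Frobenius norm. We write $f\asymp g$ if $cg\le f\le Cg$ for positive constants $c,C$, which may depend on the data and, for sequences, on the start.

The function $E$, the set $\mathcal A$ and the map $T$ descend to the Grassmannian $G_{d,K}$ of subspaces $L=\mathcal R(A)$, and we keep their names. We use the distance $\mathrm d(L,L')=\|AA^{\mathrm T}-A'A'^{\mathrm T}\|\le2\|A-A'\|$. For $A\notin\mathcal A$, the Riemannian gradient is $\nabla E(A)=-P_A^\perp C_AA$, see [16, Lemma 3.3]. Put
$$Z_A=P_A^\perp C_AAS_A^{-1},\qquad D(A)=\operatorname{tr}\big(Z_AS_AZ_A^{\mathrm T}\big)^{1/2}.$$
Then $T(A)=\mathrm{Polar}(A+Z_A)$, and $D$ depends only on $\mathcal R(A)$. The following variant of the descent estimates in [16] holds uniformly up to the anchor set.

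**Lemma 2.1.** *There is $C>0$ such that for all $A\notin\mathcal A$,*
$$E(T(A))\le E(A)-\tfrac12D(A)^2,\qquad\|T(A)-A\|\le C\,D(A).$$

*Proof.* Write $Z=Z_A$, $a_i=A^{\mathrm T}y_i$ and $b_i=P_A^\perp y_i$. The vector $(A+Z)a_i$ lies in the range of $T(A)$, and $\sum_ib_ia_i^{\mathrm T}/\|b_i\|=ZS_A$. Hence
$$E(T(A))\le\sum_i\|b_i-Za_i\|\le\sum_i\frac{\|b_i\|^2+\|b_i-Za_i\|^2}{2\|b_i\|}=E(A)-\tfrac12D(A)^2 .$$
Since $A^{\mathrm T}Z=0$, we have $\|T(A)-A\|^2=2\operatorname{tr}\big(I_K-(I_K+Z^{\mathrm T}Z)^{-1/2}\big)\le\|Z\|^2$. Finally, the eigenvalues of $S_A$ are at least $\lambda_{\min}(\sum_iy_iy_i^{\mathrm T})/\max_i\|y_i\|>0$, so that $\|Z\|\le C\,D(A)$. ∎

We need two standard facts.

**(S1)** A semi-algebraic family of nonempty sets has a semi-algebraic selection. For small $v>0$, a semi-algebraic function of $v$ is a convergent Laurent series in $v^{1/m}$ for some $m\in\mathbb N$, and a power series if it is bounded. See [3, 7].

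**(S2)** Let a semi-algebraic subset of $\mathbb R^{2+k}$ be described by real polynomials of degree at most $6$. Then its projection to $\mathbb R^2$ has a quantifier-free description by polynomials of degree at most $2^{Ck}$, with an absolute constant $C$. See [2, Theorem 14.16].

## 3 Construction of the Data

We first work in codimension $d-K=2$. We use the chart of $G_{d,K}$ given by $L=\ker B$, where $B=(I_2\;X)\in\mathbb R^{2,d}$. With
$$\tilde B=\sqrt{d/2}\,(BB^{\mathrm T})^{-1/2}B$$
we have $\|\tilde By\|=\sqrt{d/2}\,\operatorname{dist}(y,L)$ for all $y\in\mathbb R^d$. Fix a rational matrix $\hat B$ in this chart with unit columns and $\hat B\hat B^{\mathrm T}=\frac d2I_2$, and let $\hat L=\ker\hat B$. The map
$$q(B)=\big(\|\tilde Be_k\|-1\big)_{k=1}^d$$
is analytic near $\hat B$ and vanishes at $\hat B$.

A *constraint* is a function $B\mapsto\det(Be_k,Bv)$ with $v\in\mathbb Q^d$ which vanishes at $\hat B$. Subtracting a rational multiple of $e_k$ from $v$ does not change this function, so we always take $v\in\hat L$.

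Let $h=(h_1,\dots,h_J)$ be constraints given by pairs $(k_j,v_j)$. Let $\mu_k$ be the number of indices $j$ with $k_j=k$, and put $W=2J+1$. For $R>0$, we consider the $d+2J$ data points
$$e_{k_j}\pm Rv_j\quad(j=1,\dots,J),\qquad(W-2\mu_k)\,e_k\quad(k=1,\dots,d).\tag{3}$$
They span $\mathbb R^d$, and none of them lies in $\hat L$.

**Lemma 3.1.** *The data (3) have the following properties.*

i) *For fixed $R$ and $B\to\hat B$,*
$$\sqrt{d/2}\,\big(E(L)-E(\hat L)\big)=R^2(1+o(1))\,\|h(B)\|^2-\tfrac W2\|q(B)\|^2.\tag{4}$$
*In particular, $\hat L$ is a critical point.*

ii) *Suppose that $\hat B$ is an isolated zero of $h$ and that $\|q\|\le C\|h\|$ near $\hat B$. Then, for large $R$, the subspace $\hat L$ is the unique global minimizer, and $E-E(\hat L)\asymp\|h\|^2$ near $\hat L$.*

*Proof.* 1. For $b,u\in\mathbb R^2$ let $\pi(b,u)=\|b+u\|+\|b-u\|-2\|b\|$. For $b\ne0$, denote the coordinates of $u$ along and orthogonal to $b$ by $u_\parallel$ and $u_\perp$. Then
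$$\|b\pm u\|^2=(\|b\|\pm u_\parallel)^2+u_\perp^2,\qquad|u_\perp|=|\det(b,u)|/\|b\|.$$
The triangle inequality gives $\|b+u\|+\|b-u\|\ge2(\|b\|^2+u_\perp^2)^{1/2}$. Together with $(x^2+u_\perp^2)^{1/2}\le x+u_\perp^2/(2x)$ for $x>0$, this yields
$$\frac{\det(b,u)^2}{\|b\|^2(\|b\|+\|u\|)}\le\pi(b,u)\le\frac{\det(b,u)^2}{\|b\|^2(\|b\|-\|u\|)},\tag{5}$$
where the upper bound requires $\|u\|<\|b\|$.

2. From $\sum_k\|\tilde Be_k\|^2=d$ we get $\sum_k\|\tilde Be_k\|=d-\frac12\|q(B)\|^2$. Therefore
$$\sqrt{d/2}\,E(L)=Wd-\tfrac W2\|q(B)\|^2+\sum_j\pi\big(\tilde Be_{k_j},R\tilde Bv_j\big).\tag{6}$$
As $B\to\hat B$, we have $\|\tilde Be_k\|\to1$ and $\tilde Bv_j\to0$. Moreover,
$$\det(\tilde Be_{k_j},\tilde Bv_j)=\tfrac d2\det(BB^{\mathrm T})^{-1/2}\,h_j(B),$$
and the factor in front of $h_j$ tends to one. Now (4) follows from (5).

3. Under the assumptions of ii), the $v_j$ span $\hat L$. Otherwise, subspaces $L\neq\hat L$ arbitrarily close to $\hat L$ would contain all $v_j$ and would be zeros of $h$.

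Let $E(L)\le E(\hat L)=W\sqrt{2d}$. The triangle inequality gives
$$2R\sum_j\operatorname{dist}(v_j,L)\le W\sqrt{2d}.$$
Thus, for large $R$, all such $L$ lie in any prescribed neighborhood of $\hat L$, and $R\|\tilde Bv_j\|$ is bounded independently of $R$. By (5) and (6),
$$0\ge(cR^2-C')\|h(B)\|^2$$
with $c,C'>0$ independent of $R$. For large $R$ this forces $h(B)=0$, and so $L=\hat L$. The two-sided estimate follows from (4). ∎

The negative term in (4) has to be controlled by the constraints. To this end, we give $B$ a special form. For $m$ *nodes* $z_l=(\alpha_l,\beta_l)\in\mathbb R^2$, let $d=4m+4$ and
$$B(z)=\begin{pmatrix}1&0&3/5&-4/5&\cdots&\alpha_l&\alpha_l&\beta_l&-\beta_l&\cdots\\0&1&4/5&3/5&\cdots&\beta_l&-\beta_l&\alpha_l&\alpha_l&\cdots\end{pmatrix},$$
with four columns for each node. Then
$$B(z)B(z)^{\mathrm T}=2\Big(1+\sum_l\|z_l\|^2\Big)I_2 .\tag{7}$$
In particular, $q(B(z))=0$ whenever all nodes are unit vectors. We take $\hat B=B(\hat z)$ with rational unit vectors $\hat z_l$.

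**Lemma 3.2.** i) *There are $6m+4$ constraints with linearly independent differentials at $\hat B$ whose common zero set is $\{B(z):z\in\mathbb R^{2m}\}$.*

ii) *Let $g$ be either $\ell$ or $\alpha_l\ell+\beta_l\ell'$, where $\ell,\ell'$ are affine functions of $z$ with rational coefficients. If $g(\hat z)=0$, then $g(z)=h(B(z))$ for some constraint $h$.*

*Proof.* i) For $k=1$ and $k=2$, the functions $\det(Be_k,Bv)$ run through all rational affine functions of the second and first row of $X$, respectively. We use four of them to fix the third and fourth column. Four more per node force its columns to have the form
$$(\alpha,\beta),\quad(\alpha,-\beta),\quad(\beta^*,\alpha^*),\quad(-\beta^*,\alpha^*).$$
On the resulting affine space, half sums and half differences of these columns give $(\alpha,0)$, $(0,\beta)$, $(0,\alpha^*)$ and $(\beta^*,0)$. Take $k=3$, and choose $v$ such that $Bv=(3\alpha,4\alpha^*)$ or $Bv=(3\beta^*,4\beta)$ on this space. The restrictions of these two constraints are $\frac{12}5(\alpha^*-\alpha)$ and $\frac{12}5(\beta-\beta^*)$. This proves i).

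ii) By the same combinations of columns, $B(z)v$ runs through all pairs of rational affine functions of $z$. It remains to take $k=1$, or to let $k$ be the index of the first column of node $l$. ∎

The equation $\alpha^2+\beta^2=1$ is not of the form allowed in Lemma 3.2. However, two nodes can keep each other on the unit circle.

**Lemma 3.3.** *For two nodes $(\alpha,\beta)$ and $(\alpha',\beta')$ with base points $(0,1)$ and $(-3/5,4/5)$, let*
$$\begin{aligned}g_1&=\beta(5\alpha'+3)-4\alpha\beta',\\g_2&=\beta'(5\alpha-3)-4\alpha'\beta,\\g_3&=\alpha'(4\alpha'-4\alpha)+\beta'(4\beta'-5\beta).\end{aligned}$$
*These functions have linearly independent differentials at the base point. Near this point, their common zero set is the curve*
$$\beta=\sqrt{1-\alpha^2},\qquad\alpha'=\frac{5\alpha-3}{5-3\alpha},\qquad\beta'=\frac{4\beta}{5-3\alpha},\tag{8}$$
*on which both nodes are unit vectors.*

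*Proof.* On (8) we have $\alpha'^2+\beta'^2=1$, $5\alpha'+3=16\alpha/(5-3\alpha)$ and $4\alpha\alpha'+5\beta\beta'=4$. Hence $g_1=g_2=g_3=0$ there. At the base point,
$$\det\frac{\partial(g_1,g_2,g_3)}{\partial(\beta,\alpha',\beta')}=\det\begin{pmatrix}0&5&0\\12/5&-4&-3\\-4&-24/5&7/5\end{pmatrix}=\frac{216}5\neq0 ,$$
and the implicit function theorem gives the claim. ∎

We call such a pair of nodes, together with three constraints extending $g_1,g_2,g_3$, a *circle*. The coordinates of the first node of circle $j$ are denoted by $\alpha_j,\beta_j$. From now on, we specify constraints by their restrictions to the matrices $B(z)$, as Lemma 3.2 permits.

**Theorem 3.4.** *Let $n\ge1$, $K=8n+2$ and $d\ge K+2$. There are $N=d+4K$ points in $\mathbb Z^d$, spanning $\mathbb R^d$, for which $E$ has a unique global minimizer $\hat L\in G_{d,K}$. It is not an anchor point, and in suitable analytic coordinates $(s,\eta)$ centered at $\hat L$, with $s\in\mathbb R$,*
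$$E-E(\hat L)\asymp\|\eta\|^2+s^{2p},\qquad p=2^n.\tag{9}$$

*Proof.* 1. Let $d=K+2=8n+4$. We use $n$ circles, so that $m=2n$. Lemmas 3.2 and 3.3 give $15n+4$ constraints with independent differentials. Near $\hat B$, their zero set is a manifold with coordinates $\alpha_1,\dots,\alpha_n$, on which $\beta_j=(1-\alpha_j^2)^{1/2}$ and $q=0$. We add
$$\alpha_{j+1}-(1-\beta_j)\quad(j=1,\dots,n-1),\qquad h_J=1-\beta_n .$$
In total there are $J=16n+4=2K$ constraints, so (3) consists of $d+4K$ points.

On the manifold just described, the first $n-1$ new constraints have the differentials $\mathrm d\alpha_2,\dots,\mathrm d\alpha_n$ at $\hat B$. Hence $s=\alpha_1$, read as an entry of $B$, and $\eta=(h_1,\dots,h_{J-1})$ are local coordinates.

On the curve $\eta=0$, we have $q=0$ and $\alpha_{j+1}=1-(1-\alpha_j^2)^{1/2}\asymp\alpha_j^2$. Thus $h_J(s,0)\asymp s^{p}$. It follows that
$$\|q\|=O(\|\eta\|),\qquad h_J(s,\eta)=h_J(s,0)+O(\|\eta\|),\qquad\|h\|^2\asymp\|\eta\|^2+s^{2p}.$$
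Now apply Lemma 3.1 ii) with a large integer $R$.

2. Let $d=K+2+k$ with $k\ge1$. We embed the data of Step 1 as $(y_i,0)$ and add the points $(0,\epsilon e_l)$, $l=1,\dots,k$. Call the new objective $E_\epsilon$. A subspace which projects injectively to $\mathbb R^{K+2}$ has the form $L=\{(x,\Xi x):x\in L'\}$, with $L'\in G_{K+2,K}$ and a linear map $\Xi\colon L'\to\mathbb R^k$. Denoting the orthogonal projection onto $L'$ by $P_{L'}$, we have
$$\begin{aligned}\operatorname{dist}((y,0),L)^2&=\operatorname{dist}(y,L')^2+\|(I_k+\Xi\Xi^{\mathrm T})^{-1/2}\Xi P_{L'}y\|^2,\\\operatorname{dist}((0,e),L)^2&=e^{\mathrm T}(I_k+\Xi\Xi^{\mathrm T})^{-1}e .\end{aligned}$$
The $y_i$ span $\mathbb R^{K+2}$. So there is a fixed neighborhood of $\hat L\times\{0\}$ on which, for all small $\epsilon\geq0$,
$$E_\epsilon(L)-k\epsilon-E(L')\asymp\|\Xi\|^2 .$$

If the projection of $L$ has dimension less than $K$, it lies in some $L'\neq\hat L$, and $E_0(L)\ge E(L')>E(\hat L)$. Together with the first formula, this shows that $\hat L\times\{0\}$ is the unique global minimizer of $E_0$. By compactness and the local estimate, the same holds for $E_\epsilon$ with small rational $\epsilon>0$. Appending $\Xi$ to $\eta$ gives (9).

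In both cases the data are rational, and rescaling makes them integer. ∎

## 4 Upper and Lower Bounds on the Rate

We start with a KL inequality for $D$ in place of $\|\nabla E\|$. Since $S_A$ is unbounded near $\mathcal A$, it does not follow from the usual one.

**Lemma 4.1.** *Let $\kappa=\min\{K,d-K\}$ and $\Delta=2^{C_0(N+d\kappa)}$, where $C_0$ is a sufficiently large absolute constant. For every $E^*\in\mathbb R$ there are $c,\delta>0$ such that*
$$D(A)\ge c\,(E(A)-E^*)^{1-1/\Delta}\qquad\text{whenever }A\notin\mathcal A\text{ and }0<E(A)-E^*<\delta .$$

*Proof.* 1. Consider
$$\Sigma=\{(E(A)-E^*,D(A)):A\notin\mathcal A\}\subset\mathbb R^2 .$$
Write $P=AA^{\mathrm T}$ as $VV^{\mathrm T}$ or $I_d-VV^{\mathrm T}$ with $V\in S_{d,\kappa}$. The matrix $H=Z_AA^{\mathrm T}$ has rank at most $\kappa$, so it can be written as $V_1V_2^{\mathrm T}$ with $V_1,V_2\in\mathbb R^{d,\kappa}$. With variables $\rho_i,w_i>0$, it is determined by
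$$\rho_i^2=y_i^{\mathrm T}(I_d-P)y_i,\quad w_i\rho_i=1,\quad H=(I_d-P)HP,\quad\sum_iw_i(H+P-I_d)y_iy_i^{\mathrm T}P=0 .$$
Further, $E=\sum_i\rho_i$ and $D^2=\sum_iw_i\|Hy_i\|^2$. These equations have degree at most six and involve $2N+3d\kappa$ auxiliary variables. By (S2), $\Sigma$ is described by polynomials of degree at most $\Delta$.

If the first coordinate on $\Sigma$ omits some interval $(0,\delta)$, there is nothing to prove. Otherwise,
$$\psi(v)=\inf\{D:(v,D)\in\Sigma\}$$
is a semi-algebraic function of small $v>0$.

2. By (S1), we can select a semi-algebraic curve of non-anchor subspaces with $E=E^*+v$ and $D\le\psi(v)+v$. Its projector $P$ is analytic at $\tau=0$ as a function of $\tau=v^{1/m}$, for some $m\in\mathbb N$. Each $b_i(\tau)=(I_d-P(\tau))y_i$ is analytic and not identically zero. Considering its order of vanishing, we get
$$\|\dot b_i\|^2/\|b_i\|=O(1/\tau).$$
For $\tau>0$, choose orthonormal bases $A(\tau)$ with $A^{\mathrm T}\dot A=0$. The two summands in $\dot b_i=-\dot AA^{\mathrm T}y_i-A\dot A^{\mathrm T}y_i$ are orthogonal, so $\|\dot AA^{\mathrm T}y_i\|\le\|\dot b_i\|$. The Cauchy–Schwarz inequality gives
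$$m\tau^{m-1}=\frac{\mathrm dE}{\mathrm d\tau}=-\operatorname{tr}(Z_AS_A\dot A^{\mathrm T})\le D\Big(\sum_i\frac{\|\dot b_i\|^2}{\|b_i\|}\Big)^{1/2}\le C\,D\,\tau^{-1/2}.$$
Hence $\psi(v)\ge c\,v^{1-1/(2m)}$ for small $v$. By (S1), $\psi(v)\asymp v^\theta$ for some $\theta<1$.

3. The points $(v,\psi(v))$ lie on the boundary of $\Sigma$. So one nonzero polynomial of degree at most $\Delta$ vanishes on them for all small $v$. Two of its monomials $v^i\psi^j$ must have the same order $i+j\theta$. Thus $\theta$ is a fraction with denominator at most $\Delta$, and $\theta\le1-1/\Delta$. ∎

The passage from such an inequality to a rate follows Attouch and Bolte [1].

**Theorem 4.2.** *Let the data span $\mathbb R^d$, and let no iterate of (2) lie in $\mathcal A$. Then the sequence has finite length and converges to some $\hat A\in S_{d,K}$, with*
$$\|A^{(r)}-\hat A\|=O(r^{-1/\Delta}),\qquad\Delta=2^{C_0(N+d\min\{K,d-K\})}.$$

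*Proof.* Let $E^*=\lim_rE(A^{(r)})$, $\varepsilon_r=E(A^{(r)})-E^*$ and $D_r=D(A^{(r)})$. If some $\varepsilon_r$ vanishes, then $D_r=0$ and the sequence is constant from then on.

Otherwise, Lemmas 2.1 and 4.1 give $\varepsilon_r-\varepsilon_{r+1}\ge\frac12D_r^2\ge c\,\varepsilon_r^2$ for large $r$, so that $\varepsilon_r=O(1/r)$. By concavity,
$$\varepsilon_r^{1/\Delta}-\varepsilon_{r+1}^{1/\Delta}\ge\frac{\varepsilon_r^{1/\Delta-1}D_r^2}{2\Delta}\ge cD_r\ge c'\|A^{(r+1)}-A^{(r)}\| .$$
Summing from $r$ to infinity proves the claim. ∎

If $\hat A\notin\mathcal A$, it is a critical point by [16]. We do not assert this for limits in $\mathcal A$.

For the lower bound, we must show that almost all starts are affected by the flat direction in (9). The last step of the next proof is the usual cone argument for stable manifolds.

**Lemma 4.3.** *Let $\hat L\notin\mathcal A$ be the unique global minimizer of $E$, and let $E-E(\hat L)\asymp\|\eta\|^2+s^{2p}$ in analytic coordinates centered at $\hat L$, with an integer $p\ge2$. Then there is $\delta>0$ such that, for almost every $L^{(0)}$ with $E(L^{(0)})<E(\hat L)+\delta$, the iterates avoid $\mathcal A$ and satisfy*
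$$\mathrm d(L^{(r)},\hat L)\asymp r^{-1/(2p-2)},\qquad E(L^{(r)})-E(\hat L)\asymp r^{-p/(p-1)}.$$

*Proof.* 1. The Hessian of $E$ with respect to $\eta$ is positive definite at the origin. By the Morse lemma with the parameter $s$, there are analytic coordinates $x=(s,\zeta)$ in which
$$E-E(\hat L)=\|\zeta\|^2+\phi(s).$$
The analytic function $\phi$ is the local minimum of $E-E(\hat L)$ over $\eta$. Hence $\phi(s)\asymp s^{2p}$ and $\|\nabla E\|\asymp\|\zeta\|+|s|^{2p-1}$.

Near $\hat L$, the map $T$ is analytic and $D\asymp\|\nabla E\|$. Lemma 2.1 becomes
$$E(Tx)\le E(x)-c\|\nabla E(x)\|^2,\qquad\|Tx-x\|\le C\|\nabla E(x)\|.\tag{10}$$
The sets $\{E<E(\hat L)+\delta\}$ shrink to $\hat L$ as $\delta\to0$, and for small $\delta$ they are invariant under $T$. We may therefore assume that all iterates lie in any prescribed neighborhood of the origin, and in particular outside $\mathcal A$.

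Since $\|\nabla E\|\ge c(E-E(\hat L))^{1-1/(2p)}$, the gaps $\varepsilon_r=E(x_r)-E(\hat L)$ satisfy $\varepsilon_{r+1}\le\varepsilon_r-c\,\varepsilon_r^{2-1/p}$. Thus $\varepsilon_r=O(r^{-p/(p-1)})$ and $\|x_r\|=O(\varepsilon_r^{1/(2p)})$. These are the two upper bounds.

2. Write $T(s,\zeta)=(s^+,\zeta^+)$. By (10), $T(s,0)=(s,0)+O(|s|^{2p-1})$. So the derivative of $T$ at the origin has the form
$$(s,\zeta)\mapsto(s+\langle a,\zeta\rangle,M\zeta).$$
For $s=0$, the first inequality in (10) gives $\|\zeta^+\|^2\le(1-c)\|\zeta\|^2$. Hence the spectral norm of $M$ is smaller than some $\theta<1$. By the mean value theorem and (10), we have near the origin
$$\|\zeta^+\|\le\theta\|\zeta\|+C|s|^{2p-1},\qquad|s^+-s|\le C\big(\|\zeta\|+|s|^{2p-1}\big).\tag{11}$$

3. Put $\Lambda=2C/(1-\theta)$, $\theta_1=(1+\theta)/2$ and
$$\mathcal S=\{(s,\zeta):s\neq0,\ \|\zeta\|\le\Lambda|s|^{2p-1}\}.$$
On $\mathcal S$, (11) gives $|s^+-s|\le C'|s|^{2p-1}$ and $\|\zeta^+\|\le\theta_1\Lambda|s|^{2p-1}$. Thus $\mathcal S$ is invariant near the origin, and on it
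$$|s^+|^{-(2p-2)}\le|s|^{-(2p-2)}+C''.$$
Every sequence which enters $\mathcal S$ therefore satisfies $|s_r|\ge c\,r^{-1/(2p-2)}$ for large $r$. This gives both lower bounds.

4. Outside $\mathcal S$, (11) gives $\|\zeta^+\|\le\theta_1\|\zeta\|$ and $|s^+-s|\le C'\|\zeta\|$. A sequence which never enters $\mathcal S$ tends to the origin by Step 1, so it is $O(\theta_1^r)$. We show that the starts of such sequences form a null set.

Replace $s$ by $\sigma=s+\langle a,(I-M)^{-1}\zeta\rangle$. The derivative of $T$ at the origin becomes $\operatorname{diag}(1,M)$. Fix $0<\epsilon<1-\theta_1$. On a small convex neighborhood, $T-\operatorname{diag}(1,M)$ is $\epsilon$-Lipschitz for the norm $\max\{|\sigma|,\|\zeta\|\}$.

If two points in this neighborhood satisfy $|\sigma-\bar\sigma|>\|\zeta-\bar\zeta\|$, then
$$|\sigma^+-\bar\sigma^+|\ge(1-\epsilon)|\sigma-\bar\sigma|>(\theta+\epsilon)|\sigma-\bar\sigma|\ge\|\zeta^+-\bar\zeta^+\| .$$
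By induction, their $r$-th iterates have distance at least $(1-\epsilon)^r|\sigma-\bar\sigma|$. So the two sequences cannot both be $O(\theta_1^r)$. The Borel set of exceptional starts therefore meets each line $\zeta=\mathrm{const}$ at most once, and Fubini's theorem finishes the proof. ∎

**Theorem 4.4.** *Let $n\ge1$, $K=8n+2$ and $d\ge K+2$. There are $d+4K$ points in $\mathbb Z^d$, spanning $\mathbb R^d$, with a unique global minimizer $\hat L\notin\mathcal A$ and the following property. For almost every start in a neighborhood of $\hat L$, the iterates of (2) avoid $\mathcal A$ and*
$$\mathrm d(L^{(r)},\hat L)\asymp r^{-1/(2^{n+1}-2)},\qquad E(L^{(r)})-E(\hat L)\asymp r^{-2^n/(2^n-1)} .$$

*Proof.* Combine Theorem 3.4 and Lemma 4.3. ∎

**Corollary 4.5.** *Fix $k\ge2$. Let $\gamma(N)$ be the supremum of all $\gamma$ such that (2) converges at the rate $O(r^{-\gamma})$ whenever $d-K=k$, the data consist of at most $N$ points spanning $\mathbb R^d$, and no iterate lies in $\mathcal A$. Then $\gamma(N)=2^{-\Theta(N)}$ as $N\to\infty$.*

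*Proof.* Since $d\le N$, Theorem 4.2 gives $\gamma(N)\ge2^{-C_0(k+1)N}$. Theorem 4.4 uses $40n+10+k$ points and gives $\gamma(N)\le2^{-n}$ for $n=\lfloor(N-10-k)/40\rfloor\ge1$. ∎

In the example, the function values converge faster than $1/r$, so monitoring $E$ does not reveal how slowly the subspace converges. The best KL exponent of $E$ at $\hat L$ is $1-2^{-(n+1)}$. Of the iteration, Lemma 4.3 uses only smoothness and (10). Hence Theorem 4.4 also holds for Riemannian gradient descent with a sufficiently small constant step size.

## 5 Optimality Tests at Anchor Points

Section 6 of [16] looks for conditions which identify the local minimizers in $\mathcal A$. We show that there is no complete test running in polynomial time, unless P = NP. For quartic polynomials, hardness of testing local minimality is due to Murty and Kabadi [15].

The class $\exists\mathbb R$ consists of the problems which reduce in polynomial time to the solvability of real polynomial systems. The complementary class $\forall\mathbb R$ contains coNP. We use the following result of Schaefer [18]: *it is $\exists\mathbb R$-complete to decide whether a homogeneous polynomial of degree four with integer coefficients has a nontrivial real zero.*

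**Theorem 5.1.** *Given integer data spanning $\mathbb R^d$ and an integer basis of a subspace $L$ of codimension two, it is $\forall\mathbb R$-hard to decide whether $L$ is a local minimizer of $E$. The same holds for strict local minimizers. Both statements remain true under either of the following restrictions:*

i) *$L$ is a non-anchor critical point.*

ii) *$L$ contains exactly one data point and is a critical point of the sum of the other distances.*

*Proof.* 1. Let $f$ be an integer quartic form in $t\in\mathbb R^n$, and put $g(t)=\|t\|^6$. Compute $f$ and $g$ from $t_1,\dots,t_n$ by a straight-line program of polynomial length. Each step forms an integer linear combination of earlier values or a product of two of them.

Take one circle for each value in the program, and let its coordinate $\alpha_l$ represent this value. A linear step is expressed by an affine constraint. For a product $\alpha_l=\alpha_i\alpha_k$, take an additional circle $j$ and the constraints
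$$\alpha_j-\beta_j\alpha_i,\qquad\alpha_j\alpha_k-\beta_j\alpha_l .$$
They have the form required in Lemma 3.2, and their differentials at the base point are $\mathrm d\alpha_j-\mathrm d\alpha_i$ and $-\mathrm d\alpha_l$. Near this point, their vanishing implies $\alpha_l=\alpha_i\alpha_k$.

Let $\alpha_f$ and $\alpha_g$ represent $f$ and $g$. Add one node $(\alpha_*,\beta_*)$ with base point $(0,1)$, which belongs to no circle, together with the constraints $\alpha_*$ and $\beta_*-1-\alpha_g$.

Let $\eta$ collect all constraints introduced so far, including those of Lemmas 3.2 and 3.3. The last constraint is $h_J=\alpha_f$. By the triangular structure of the differentials, $t=(\alpha_1,\dots,\alpha_n)$ and $\eta$ are local coordinates at $\hat B$.

2. On $\eta=0$ we have $h_J=f(t)$. There, all nodes are unit vectors except for $(\alpha_*,\beta_*)=(0,1+g(t))$. By (7), $q(t,0)=O(\|t\|^6)$ and $q(t,0)\ne0$ for small $t\ne0$.

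The functions $(q_k+1)^2$ and the constraints are rational functions of $B$ with rational coefficients. Hence $\Theta=\partial_\eta q(0,0)$ is a rational matrix which can be computed in polynomial time. Near the origin,
$$\tfrac W2\|q\|^2\le W(\|\Theta\|+1)^2\|\eta\|^2+C\|t\|^{12}.$$
Choose an integer $R$ of polynomial bit length with $R^2\ge4W(\|\Theta\|+1)^2$. Form the data (3) and clear denominators. By Lemma 3.1, $\hat L$ satisfies i).

3. Suppose that $f$ has no nontrivial zero, so that $f(t)^2\ge c\|t\|^8$. Since $h_J=f(t)+O(\|\eta\|)$, formula (4) gives near the origin
$$E-E(\hat L)\ge c'\big(\|\eta\|^2+h_J^2\big)-C'\|t\|^{12}\ge c''\big(\|\eta\|^2+\|t\|^8\big).$$
So $\hat L$ is a strict local minimizer.

Suppose instead that $f(t_0)=0$ with $t_0\ne0$. At the points $(\tau t_0,0)$ with small $\tau\neq0$, we have $h=0$ and $q\ne0$. By (4), $E<E(\hat L)$ there, and $\hat L$ is not a local minimizer.

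4. To obtain ii), embed the data in $\mathbb R^{d+1}$ and add the point $e_{d+1}$. The subspaces near $\hat L\times\mathbb R$ are the kernels of the matrices $(B\;b)$ with small $b\in\mathbb R^2$. The distance of an old data point $y$ to such a kernel is
$$\|(BB^{\mathrm T}+bb^{\mathrm T})^{-1/2}By\|=(1+O(\|b\|^2))\operatorname{dist}(y,\ker B),$$
while the distance of $e_{d+1}$ is $\asymp\|b\|$. Thus ii) holds, and the new objective exceeds $E(\ker B)$ by an amount $\asymp\|b\|$. Both conclusions of Step 3 carry over. ∎

**Remark 5.2.** The instances in ii) satisfy the first order conditions which are stated in [16, Theorem 6.3] as a characterization of strict local minimizers. These conditions are therefore not sufficient when the data contained in $L$ span a proper subspace of $L$. A small example is given by $y_1=(1,0,0)^{\mathrm T}$, $y_{2,3}=(0,\pm1,1)^{\mathrm T}$ and $L=\operatorname{span}\{e_1,e_2\}$. It satisfies the conditions, but rotating $L$ about $e_1$ by a small angle $\varphi$ gives $E=2\cos\varphi$. The convergence theorem of [16] does not depend on this criterion.

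**Remark 5.3.** Codimension two is the smallest possible in Theorems 4.4 and 5.1, in the latter case unless P = NP. Let $L=u^\perp$ be a hyperplane and $w\perp u$. For small $\tau>0$,
$$E\big((u+\tau w)^\perp\big)=\frac{\sum_i|\langle y_i,u\rangle|+\tau\lambda(w)}{(\|u\|^2+\tau^2\|w\|^2)^{1/2}},$$
where $\lambda$ is convex, piecewise linear and positively homogeneous. The sum in the numerator is positive. So $L$ is a local minimizer if and only if $\lambda(w)>0$ for all nonzero $w\perp u$. This can be checked with $2d$ linear programs. It always fails at non-anchor points, where $\lambda$ is linear.
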